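\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand\Z{\mathbb Z}
\newcommand\Q{\mathbb Q}
\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\RP{\mathbb{RP}^1}
\newcommand\cE{\mathcal E}
\newcommand\cM{\mathcal M}
\renewcommand\t{\mathbf t}
\newcommand\x{\mathbf x}
\newcommand\y{\mathbf y}
\newcommand\w{\mathbf w}
\DeclareMathOperator\Aut{Aut}
\DeclareMathOperator\PGL{PGL}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{df}[prop]{Definition}
\newtheorem{rem}[prop]{Remark}
\newtheorem{ex}[prop]{Example}
\newtheorem{problem}[prop]{Problem}

\title{Gaussian quadrature rules with rational nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
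A measure on the real line that is non-degenerate in degree $d$ has a
one-parameter family of quadrature rules of degree $2d$ with $d+1$ nodes. We ask
how many nodes of such a rule can be rational. With finitely many exceptions for
each measure, the number is at most the largest divisor of $d+1$ in
$\{1,\dots,10,12\}$. For every $d$, some measure attains this bound infinitely
often. For measures with rational moments, we show that prescribing a rational
node outside a finite set lowers the Galois group of the other nodes by an index
of at most two. We also bound, independently of the measure and of $d$, the
number of nodes of bounded algebraic degree in all but finitely many of the rules
that have a rational node.
\end{abstract}
\maketitle

\section{Introduction}

A quadrature rule replaces integration against a positive measure $\mu$ on $\R$
by a finite sum of weighted function values. To evaluate this sum in exact
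arithmetic, one would like the nodes to be rational. The rules with the fewest
nodes rarely have this property. In even degree, however, they come in a family,
and one may hope to use the free parameter to make several nodes rational at once.
In this paper we determine how often this can succeed.

We use the conventions of Blekherman, Kummer, Riener, Schweighofer and Vinzant
\cite{bkrsv}. Bold letters are variables, $m_k=\int\t^k\,d\mu$, and
$\RP=\R\cup\{\infty\}$. Throughout, $d\ge1$ and $n=d+1$.

\begin{df}
The measure $\mu$ is \textbf{non-degenerate} in degree $d$ if $m_0,\dots,m_{2d}$
are finite and $M_d=(m_{i+j})_{0\le i,j\le d}$ is positive definite. A
\textbf{Gaussian rule} for $\mu$ consists of $n$ nodes in $\RP$ and $n$ positive
weights that integrate every $g\in\R[\t]_{\le 2d}$ exactly. Here the value of $g$
at $\infty$ is its coefficient of $\t^{2d}$. For a divisor $e$ of $n$, a
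\textbf{regular subset} of size $e$ of a rule consists of every $(n/e)$th node,
counted in cyclic order from some starting node.
\end{df}

If $\mu$ is non-degenerate in degree $d$, then each point of $\RP$ is a node of
exactly one Gaussian rule. By \cite[Thm.~4]{bkrsv}, two distinct real numbers
$x,y$ belong to the same rule if and only if $F(x,y)=0$, where
\[
F\ =\ \det\bigl(\x\y\,m_{i+j}-(\x+\y)\,m_{i+j+1}+m_{i+j+2}\bigr)_{0\le i,j\le d-1}.
\]
One rational node is therefore free, and a second one amounts to a rational point
on the curve $F=0$. Our main result answers the question for all measures at once.
It involves the set
\[
\cE\ =\ \{1,2,\dots,10,12\}
\]
of orders of rational torsion points on elliptic curves over $\Q$.

\begin{thm}\label{thm:main}
Let $d\ge1$.
\begin{itemize}
\item[(a)] Let $\mu$ be non-degenerate in degree $d$. In all but finitely many of
the Gaussian rules that have a rational node, either the rational nodes form a
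regular subset whose size is in $\cE$, or there are four of them and they lie in a
regular subset of size $6$, $8$ or $12$.
\item[(b)] For every divisor $e\in\cE$ of $d+1$ there is a measure, non-degenerate
in degree $d$ and with $m_0,\dots,m_{2d}\in\Q$, such that infinitely many of its
Gaussian rules contain a regular subset of $e$ rational nodes.
\end{itemize}
\end{thm}

\begin{cor}
The largest number of rational nodes that can occur in infinitely many Gaussian
rules of one measure is the largest divisor of $d+1$ in $\cE$. In particular, two
rational nodes can occur infinitely often if and only if $\gcd(d+1,210)>1$, and
all nodes can be rational infinitely often if and only if $d\le9$ or $d=11$.
\end{cor}

We next consider the irrational nodes. Hilbert's irreducibility theorem describes
the Galois group of $F(\x,y)$ for $y$ outside a thin set, which in general is
infinite. For this polynomial almost the same conclusion holds outside a finite set.

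\begin{thm}\label{thm:galois}
Let $\mu$ be non-degenerate in degree $d$, and suppose that $m_0,\dots,m_{2d}$ lie
in a number field $K\subset\R$. For all but finitely many $y\in K$ the following
hold.
\begin{itemize}
\item[(a)] The Galois group of $F(\x,y)$ over $K$ has index at most two in the
Galois group of $F$ over $K(\y)$.
\item[(b)] If $F$ is irreducible over $\C$ and $d\ne2$, then $F(\x,y)$ is
irreducible over $K$.
\end{itemize}
\end{thm}

Both the index two and the exception $d=2$ occur (Remark~\ref{rem:sharp}). Our
last theorem extends the bound $12$ to nodes of higher algebraic degree.

\begin{thm}\label{thm:degree}
For every $\delta\ge1$ there is a constant $C(\delta)$ with the following
property. Let $\mu$ be non-degenerate in some degree $d$, and let $k\subset\R$ be
a number field of degree at most $\delta$. Then all but finitely many of the
Gaussian rules with a node in $k$ have at most $C(\delta)$ nodes that are algebraic
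of degree at most $\delta$ over $k$.
\end{thm}

In all three theorems the finite exceptional set depends on the measure, and our
proofs do not determine it. Theorems~\ref{thm:main}(a) and \ref{thm:degree} make
no assumption on the arithmetic nature of the moments.

Up to a constant, $F$ is the Christoffel--Darboux kernel of $\mu$. Sawa and Uchida
\cite{su1,su2} studied rational quadrature rules and rational points on this curve
for the classical weights. Los, Mepschen and Top \cite{lmt} used Mazur's theorem
to show that rational Poncelet polygons between two conics have $3,\dots,10$ or
$12$ sides, and our examples for Theorem~\ref{thm:main}(b) are of Poncelet type.
Wang \cite{wang} classified, over $\C$, the pairs of finite Blaschke products whose
fibre product has a component of genus at most one. We take from that work the
idea that, for maps with real fibres, Faltings's theorem can play the role that
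Siegel's theorem plays for polynomials. For finite exceptional sets in Hilbert's
theorem at \emph{integer} arguments, see M\"uller \cite{mue}. Carney, Hortsch and
Zieve have announced that a polynomial map $\Q\to\Q$ is at most $6$-to-$1$ outside
a finite set, and Theorem~\ref{thm:main} is an analogue for rational functions with
real fibres. The case in which all nodes are rational follows quickly from the
theorems of Faltings and Mazur. The work lies in controlling a few nodes out of
many, and we have not found these results in the literature.

Section~\ref{sec:ovals} derives the basic genus estimate and
Theorem~\ref{thm:galois}. Theorem~\ref{thm:main} is proved in
Section~\ref{sec:rational}. Section~\ref{sec:higher} contains the proof of
Theorem~\ref{thm:degree} and an example that limits further generalization.

\section{Ovals and Galois Groups}\label{sec:ovals}

Our aim in this section is Theorem~\ref{thm:galois}. The idea is that a curve
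built from the nodes has as many real ovals as it has sheets, so that its genus is
large. We combine this with Faltings's theorem \cite{fal}: a curve of genus at
least two over a number field has only finitely many rational points.

Fix $\mu$, non-degenerate in degree $d$. Let $M'_{d-1}=(m_{i+j+1})_{0\le i,j\le d-1}$
and $e_d=(0,\dots,0,1)^T$, and put
\[
q=\det(\t M_{d-1}-M'_{d-1}),\qquad
f=\frac pq=\frac{\det M_{d-1}}{\det M_d}\,\t-e_d^T(\t M_{d-1}-M'_{d-1})^{-1}e_d .
\]
Taking a Schur complement in the linear determinantal representation
\cite[Thm.~4(b)]{bkrsv} gives, for some $c\neq0$,
\[
(\x-\y)F\ =\ c\,\bigl(p(\x)q(\y)-p(\y)q(\x)\bigr).
\]
As $M_{d-1}$ is positive definite, $f=\alpha\t-\sum_{i=1}^dc_i/(\t-s_i)$, where
$\alpha>0$, $c_i\ge0$, and the roots $s_i$ of $q$ are real. No $s_i$ is a root of
$p$, because $F(s_i,s_i)>0$ by \cite[Rem.~5]{bkrsv}. Hence $f$ has degree $n$, and
it restricts to an $n$-sheeted covering $\RP\to\RP$ whose fibres are the node sets
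of the Gaussian rules.

Let $T\colon\RP\to\RP$ send each point to the next node of its rule. This is an
orientation preserving analytic diffeomorphism of order $n$, and it generates the
deck group of the covering. Let $\cM$ be the field of real meromorphic functions
on the analytic circle $\RP$. For $j\in\Z/n$ we write $\y_j\in\cM$ for the
function $T^j$, so that $\y_0=\y$, and we put $\w=f(\y)$. Composition with $T$ is
an automorphism $\tau$ of $\cM$ that fixes $\R(\w)$ and satisfies
$\tau\y_j=\y_{j+1}$. The $\y_j$ are the $n$ roots of $p(\x)-\w q(\x)$, and
$\y_1,\dots,\y_d$ are the roots of $F(\x,\y)$. Thus
\[
\Omega\ =\ \R(\y_0,\dots,\y_d)\ \subset\ \cM
\]
is Galois over $\R(\w)$ and over $\R(\y)$. Since $\R$ is algebraically closed in
$\cM$, the curves below are geometrically irreducible.

\begin{lem}\label{lem:ovals}
Let $\R(\y)\subset L\subset\Omega$ be a field of degree $r$ over $\R(\y)$, and let
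$X$ be its smooth projective curve. Then $X(\R)$ consists of $r$ ovals, and $\y$
maps each of them bijectively onto $\RP$. In particular, $X$ has genus at least
$r-1$.
\end{lem}

\begin{proof}
There are $r$ embeddings $L\to\Omega\subset\cM$ over $\R(\y)$. Each defines an
analytic map $s\colon\RP\to X(\R)$ with $\y\circ s=\mathrm{id}$. By the chain rule,
$\y$ is unramified along $s$. So two of these maps that agree at one point agree
near it, and hence everywhere. Their images are therefore $r$ disjoint circles.
They exhaust $X(\R)$ because $\y$ has degree $r$. The last claim is Harnack's
inequality.
\end{proof}

For later use we also record a fact about sums of nodes.

\begin{lem}\label{lem:sums}
Sums of the $\y_j$ over different subsets of $\Z/n$ are different. If $N$ is a
subgroup of $\Z/n$ and $u=\sum_{j\in N}\y_j$ lies in $\R(\y)$, then the rational
function $u$ has degree $|N|$, and the solutions of $u(\x)=u(\y)$ are the $\y_j$
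with $j\in N$.
\end{lem}

\begin{proof}
The function $\y_j$ has a single pole on $\RP$, which is simple and lies at
$T^{-j}\infty$. This gives the first claim. Since $\deg p>\deg q$, every $\y_j$ is
integral over $\R[\w]$. So all poles of $u$ are poles of $f$ and lie on $\RP$,
where $u$ has $|N|$ simple poles. Finally, $u(\y_j)=\tau^ju=u$ for $j\in N$.
\end{proof}

\begin{prop}\label{prop:hilbert}
Let $K\subset\R$ be a number field. Suppose that the roots of
$\varphi\in K[\x,\y]$, as a polynomial in $\x$, are simple and are among the
$\y_j$. Let $A$ be the Galois group of $\varphi$ over $K(\y)$. For all but finitely
many $y\in K$, the Galois group of $\varphi(\x,y)$ over $K$ is a subgroup
$H\subset A$ of index at most two. Moreover, if the index is two, then the fixed
field of $H$ is the function field of a geometrically irreducible curve of genus
one over $K$.
\end{prop}

\begin{proof}
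Discard the zeros of the leading coefficient and of the discriminant of $\varphi$.
For the other $y\in K$, the Galois group of $\varphi(\x,y)$ is, as a permutation
group, the decomposition group $H\subset A$ of a place above $\y=y$. The fixed
field $L$ of $H$ then has a place of degree one above $\y=y$. Discard also those
$y$ whose group $H$ occurs only finitely often. For the remaining $H$, the curve
of $L$ has infinitely many $K$-points. So it is geometrically irreducible, and by
Faltings's theorem its genus $g$ is at most one. The field $\R L\subset\Omega$ has
genus $g$ and degree $[A:H]$ over $\R(\y)$. Lemma~\ref{lem:ovals} gives
$[A:H]\le g+1\le 2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:galois}]
Part (a) is Proposition~\ref{prop:hilbert} with $\varphi=F$. For (b), suppose that
$F$ is irreducible over $\C$ and that $F(\x,y)$ is reducible for infinitely many
$y\in K$. Then $F$ becomes reducible over a quadratic extension $L$ of $K(\y)$ of
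genus one. Let $G$ be the Galois group of $\C\Omega$ over $\C(\w)$, acting on the
indices $\Z/n$. Let $G_0$ be the stabilizer of $0$, and let $H'\subset G_0$ be the
subgroup of index two that fixes $\C L$. On the nonzero indices $G_0$ is
transitive and $H'$ is not. So $H'$ has two orbits there, and every element of
$G_0\setminus H'$ interchanges them.

The extension $\C L/\C(\y)$ has four branch points. Let $z$ be one of them, and let
$\sigma\in G$ generate the inertia group of a place of $\C\Omega$ above $z$. If
$\ell$ is the length of the cycle of $\sigma$ through $0$, then $\sigma^\ell$
generates the inertia group over $\C(\y)$, so $\sigma^\ell\in G_0\setminus H'$.
Hence $\sigma^\ell$ fixes only $0$. This forces $\ell=1$, and then all other
cycles of $\sigma$ have even length. In other words, $z$ is the only unramified
point in its fibre of $f$, and all other points of that fibre have even
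multiplicity.

The four branch points thus lie in four different fibres, each of which contributes
at least $d/2$ to the ramification of $f$. The total ramification is $2d$. So
there are no other critical values, and all inertia groups have order two. By the
Riemann--Hurwitz formula, $\Omega$ has genus one. Lemma~\ref{lem:ovals} now gives
$d\le[\Omega:\R(\y)]\le2$. As linear polynomials are irreducible, $d=2$.
\end{proof}

\begin{ex}[Normal Distribution]
For the standard normal distribution, the rules are the fibres of the quotient
$h=H_{d+1}/H_d$ of monic Hermite polynomials. The recurrences for these polynomials
give $h'=n-h(\t-h)$. At a critical point we therefore have $h\neq0$, $h''=-h$ and
$\t=h+n/h$. So the $2d$ critical points are simple and have distinct values, and
$F$ has Galois group $S_d$ over $\C(\y)$ and over $\Q(\y)$. The double cover
belonging to the alternating group is branched at the $2d(d-1)$ unramified points
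of the critical fibres. For $d\ge3$ its genus is at least five, so $F(\x,y)$ has
Galois group $S_d$ for all but finitely many $y\in\Q$. In particular, for $d\ge5$
only finitely many rules through a rational node have a second node that is
expressible by radicals.\hfill$\diamond$
\end{ex}

\section{Rational Nodes}\label{sec:rational}

We now turn to Theorem~\ref{thm:main}. Mazur's theorem \cite{maz} says that the
torsion subgroup of an elliptic curve over $\Q$ is $\Z/e$ with $e\in\cE$, or
$\Z/2\times\Z/2e$ with $e\le4$. We also use that an element of finite order in
$\PGL_2(\Q)$ has order $1$, $2$, $3$, $4$ or $6$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For $y\in\Q$ let $J(y)=\{j\in\Z/n: T^jy\in\Q\}$. Fix a set $J$ that equals $J(y)$
for infinitely many $y\in\Q$. It suffices to show that $J$ is a subgroup whose
order is in $\cE$, or has four elements and generates a subgroup of order $6$, $8$
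or $12$.

The algebraic relations among the $\y_j$, $j\in J$, define an irreducible complex
curve. It has infinitely many rational points, so it is defined over $\Q$. Let $X$
be its smooth projective model, with function field $L=\Q(\y_j:j\in J)$. Any
function in $L$ takes rational values at all but finitely many of our points $y$.
Hence
\[
J\ =\ \{j:\y_j\in L\}.
\]
By Faltings's theorem and Lemma~\ref{lem:ovals}, either $L=\Q(\y)$, or
$[L:\Q(\y)]=2$ and $X$ has genus one. In the first case
$J=\{j:T^j\in\PGL_2(\Q)\}$ is a subgroup of order $1$, $2$, $3$, $4$ or $6$. We
assume the second case from now on.

\emph{The involutions.} Let $\iota$ be the involution of $L$ over $\Q(\y)$. It
fixes $\w\in\R L$, so for $j\in J$ we have $\iota\y_j=\y_{j'}$ with $j'\in J$.
Since $f(\y_j)=f(\y)$, the function $\y_j$ has degree two on $X$. Let $\iota_j$ be
the involution of $L$ over $\Q(\y_j)$. It also fixes $\w$.

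By Lemma~\ref{lem:ovals}, $X(\R)$ has two ovals, each identified with $\RP$ by
$\y$. On the oval $O$ given by the inclusion $L\subset\cM$, the function $\y_j$ is
$T^j$. On the other it is $T^{j'}$. Both maps are bijective, so $\iota_j$
interchanges the ovals, as does $\iota=\iota_0$. Thus $\iota\iota_j$ preserves $O$
and $\w$, and it acts on $O$ as a deck transformation of $f$. As it sends $\y_j$
to $\y_{j'}$, we get
\begin{equation}\label{eq:product}
\iota\iota_j\ =\ \tau^{j'-j}|_L\qquad(j\in J).
\end{equation}

\emph{The translations.} Consider the subgroup $B=\{b\in\Z/n:\tau^bL=L\}$. It is
contained in $J$ and acts faithfully on $X$ over $\Q$. It preserves $O$ and its
orientation, so it fixes the regular differentials on $X$ and acts by translations.
Therefore $B$ is a cyclic group of rational points on the Jacobian of $X$, and
$|B|\in\cE$. Each $\iota_j$ has a quotient of genus zero and so acts on the
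Jacobian as $-1$. It follows that $\iota$ and $B$ generate a dihedral group
$\Delta$ of order $2|B|$. By \eqref{eq:product}, $\Delta$ contains every $\iota_j$.
Since $L\ne\Q(\y)$, some $\iota_j$ differs from $\iota$, and so $|B|\ge2$.

Put $u=\sum_{b\in B}\y_b$. For $j\in J$, the function
$\tau^ju=\sum_{b\in B}\tau^b\y_j$ is fixed by $B$ and by $\iota_j$, hence by
$\Delta$. In particular $u\in\Q(\y)$, and $u$ has degree $|B|$ by
Lemma~\ref{lem:sums}. So $\tau^ju=u(\y_j)$ has degree $2|B|$ on $X$, which shows
that
\begin{equation}\label{eq:fixed}
\Q(\tau^ju)\ =\ L^\Delta\ =\ \Q(u)\qquad(j\in J).
\end{equation}

\emph{The case $|B|\ge3$.} Here no reflection is central in $\Delta$. So the
conjugates $\y_{j+b}$, $b\in B$, of $\y_j$ generate $L$ for every $j\in J$.
Comparing with $j=0$ gives $\tau^jL=L$. Hence $J=B$, as required.

\emph{The case $|B|=2$.} By \eqref{eq:fixed}, the group $\langle J\rangle$ acts on
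$\Q(u)$, and by Lemma~\ref{lem:sums} the kernel is $B$. So $\langle J\rangle/B$
embeds in $\PGL_2(\Q)$, and $\langle J\rangle$ has order $2$, $4$, $6$, $8$ or
$12$. The group $\Delta$ has just two reflections. Therefore $J$ is the union of
two different cosets $S$ and $j+S$ of the subgroup
$S=\{i:\Q(\y_i)=\Q(\y)\}$, which contains $B$.

We claim that $S=B$. The quadratic map $u$ is increasing on $\RP$, so its two
branch points are non-real and conjugate. If $i\in S\setminus B$, then $\tau^i$
acts on $\Q(u)$ by a nontrivial M\"obius transformation. It preserves the upper
half plane and the pair of branch points, so these are its two fixed points. The
transformation induced by $\tau^j$ commutes with it and therefore also preserves
this pair. Thus $\C(\y)$ and $\C(\y_j)$ are quadratic extensions of $\C(u)$ with the
same branch points. They are then equal, contrary to $\iota_j\ne\iota$.

So $S=B$ and $|J|=4$. Finally, $J$ is not a subgroup, since otherwise $J=B$ by the
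definitions of $L$ and $B$. Hence $\langle J\rangle$ has order $6$, $8$ or $12$.
\end{proof}

For the converse we need to produce measures from rational functions. We call a
real rational function of degree $n$ \emph{real-fibred} if its fibre over each
point of $\RP$ consists of $n$ distinct points of $\RP$. The next lemma is a form
of the classical Bernstein--Szeg\H{o} construction.

\begin{lem}\label{lem:measure}
Let $p,q\in\Q[\t]$ be coprime, and suppose that $f=p/q$ is real-fibred of degree
$n$. Then $d\mu=dt/(\pi(p^2+q^2))$ is non-degenerate in degree $d$, the moments
$m_0,\dots,m_{2d}$ are rational, and the node sets of its Gaussian rules are the
real fibres of $f$.
\end{lem}

\begin{proof}
The polynomial $W=p'q-pq'$ has no real zeros, and after replacing $p$ by $-p$ we
may assume it is positive. For $g\in\R[\t]_{\le2d}$ and real $\lambda\ne f(\infty)$
put $\Lambda_\lambda(g)=\sum_{f(x)=\lambda}g(x)/W(x)$. For two such values
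$\lambda\ne\lambda'$, the residues of $g/((p-\lambda q)(p-\lambda'q))$ add up to
zero. This says that $\Lambda_\lambda(g)=\Lambda_{\lambda'}(g)$. Substituting
$\lambda=f(t)$ gives
\[
\int g\,d\mu\ =\ \frac1\pi\int_\R\Lambda_\lambda(g)\,\frac{d\lambda}{1+\lambda^2}
\ =\ \Lambda_{\lambda'}(g).
\]
Taking $\lambda'\in\Q$ shows that the moments are rational. Non-degeneracy is
clear. Every real fibre not containing $\infty$ is a Gaussian rule. So is the
remaining fibre, because the rules partition $\RP$.
\end{proof}

\begin{lem}\label{lem:curves}
For each $e\in\cE$ there is an elliptic curve $E$ over $\Q$ whose real locus has
two components, with a rational point $P$ of order $e$ on the identity component
and a rational point $R$ of infinite order on the other component.
\end{lem}

\begin{proof}
Replacing $P$ by a multiple, it is enough to treat the five orders below. The
second curve is a model of the Lyness curve with rational $9$-cycles found in
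\cite{gmx}.
\[
\begin{array}{c|l|c|c}
e&\qquad\qquad E&P&R\\ \hline
7&v^2-55uv-448v=u^3-448u^2&(0,0)&(-64,-1024)\\
9&v^2-293uv-12642v=u^3-12642u^2&(0,0)&(-210,-18900)\\
8&v^2=u(u^2+5761u+160000)&(40,3960)&(-32,864)\\
10&v^2=u(u^2+24457u+5101056)&(984,172200)&(-216,5400)\\
12&v^2=u(u^2+11569u+11075584)&(208,53040)&(-1352,60840)
\end{array}
\]
On the first two curves, the $u$-coordinates of $P,2P,3P,\dots$ begin with
\[
0,\ 448,\ 56,\ 56\qquad\text{and}\qquad 0,\ 12642,\ 294,\ 1806,\ 1806.
\]
On the last three, those of $P,2P,4P,\dots$ begin with
\[
40,\ 400,\ 0,\qquad 984,\ 144,\ 5184,\ 144,\qquad 208,\ 10816,\ 1024,\ 1024.
\]
This verifies the orders. The line $u=-30$ in the first two cases, and $u=-1$ in
the others, contains no real affine point of $E$ and has $R$ on its left and $P$
on its right. So $R$ lies on the bounded component and $P$ on the identity
component. The third curve has only one rational point of order two, since
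$5761^2-640000=41\cdot891^2$. By Mazur's theorem the torsion subgroup is therefore
generated by $P$ in all five cases, and $R$ has infinite order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $E,P,R$ from Lemma~\ref{lem:curves}, and let $E^0$ be the identity component
of $E(\R)$. For $Z\in E$ let $s(Z)$ be the slope of the line through $R$ and $Z$.
This is a function of degree two over $\Q$, with involution $Z\mapsto-R-Z$. A real
line through $R$ meets the bounded oval twice, counting multiplicity, and meets
$E^0$ once. So $s$ maps each real component bijectively onto $\RP$.

The function $\sum_{i=0}^{e-1}s(Z+iP)$ is invariant under the involution, so it
equals $h(s(Z))$ for some $h\in\Q(\t)$. It has $2e$ simple poles, and thus $h$ has
degree $e$. For $Z\in E^0$, the $e$ distinct real points $s(Z+iP)$ form a fibre of
$h$. Hence $h$ is unramified on $\RP$, maps $\RP$ onto itself, and is real-fibred.
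The even multiples of $R$ give infinitely many fibres that consist of rational
points.

Now put
\[
f=g\circ h,\qquad\text{where}\qquad g=\t-\sum_{i=1}^{n/e-1}\frac1{\t-i}.
\]
Then $f$ is real-fibred of degree $n$. Let $\mu$ be the measure given by
Lemma~\ref{lem:measure}. The deck group of $h$ on $\RP$ is the subgroup of order
$e$ in that of $f$. So each real fibre of $h$ is a regular subset of a Gaussian
rule for $\mu$.
\end{proof}

\begin{ex}[Twelve Nodes, $d=11$]
For the last curve in the table, the slopes from $R$ to the multiples of $P$ are
\[
-\tfrac{1249}5,\ -141,\ -109,\ -\tfrac{1007}{11},\ -73,\ -45,\ -5,\
\tfrac{121}3,\ 83,\ 131,\ \tfrac{1733}7,\ \infty .
\]
These are the nodes of one Gaussian rule of degree $22$ for the measure just
constructed. Translating the twelve torsion points by $2R,4R,\dots$ gives
infinitely many further rules for the same measure. Their nodes are rational, and
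so are their weights $1/W(x)$.\hfill$\diamond$
\end{ex}

\begin{rem}\label{rem:sharp}
For $e=n=3$, the functions $s(Z)$ and $s(Z+P)$ generate the function field of $E$.
So $F$ is irreducible over $\C$, while $F(\x,y)$ splits for infinitely many
$y\in\Q$. This shows that Theorem~\ref{thm:galois} is sharp.

The exceptions in Theorem~\ref{thm:main}(a) are also needed. If $p$ and $q$ have
degree $n$ and strictly interlacing rational roots, then Lemma~\ref{lem:measure}
gives a measure with two entirely rational rules. Finally, the reality of the
fibres is essential. For every $d$, the polynomial $\t^d(1-\t)$ takes the same
value at $y=(1-a^d)/(1-a^{d+1})$ and at $ay$, for all rational $a>1$.
\end{rem}

\section{Nodes of Higher Degree}\label{sec:higher}

For nodes of higher degree, Lemma~\ref{lem:ovals} still bounds the degree of the
relevant factor of $F$, but that factor need not have genus at most one. To
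replace the dihedral group of Section~\ref{sec:rational}, we use the classification
of arc-transitive circulants due to Kov\'acs \cite{kov} and Li \cite{li}.

A \emph{circulant} is a Cayley digraph of a finite cyclic group. It is
\emph{normal} if its automorphism group has a normal regular cyclic subgroup. The
classification, in the form of \cite[Thm.~1.1]{lxz}, says that every connected
arc-transitive circulant $\Gamma$ satisfies
\[
\Gamma\cong(\Gamma_0\times K_{n_1}\times\dots\times K_{n_s})[\overline K_b],\qquad
\Aut\Gamma\cong S_b\wr(\Aut\Gamma_0\times S_{n_1}\times\dots\times S_{n_s}).
\]
Here $\Gamma_0$ is a connected arc-transitive normal circulant, possibly a single
loop, $s\ge0$, and $n_i\ge4$. The symbol $\times$ denotes the tensor product, and
$[\overline K_b]$ replaces each vertex by $b$ copies.

\begin{lem}\label{lem:blocks}
Let $\Gamma$ be a connected arc-transitive circulant of valency $r$ on a cyclic
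group $Z$. There is a subgroup $N\subset Z$ of order at most $r^2$ whose cosets
are permuted by $\Aut\Gamma$, with the following properties. At most $r$ cosets
receive an arc from $N$, and an automorphism that fixes two cosets joined by an
arc fixes every coset.
\end{lem}

\begin{proof}
The fibres of $\Gamma\to\Gamma_0$ are permuted by $\Aut\Gamma$. In particular they
are permuted by $Z$, so they are the cosets of a subgroup $N$. We have
$|N|=b\prod n_i\le(b\prod(n_i-1))^2\le r^2$, and $\Gamma_0$ has valency at most $r$.
A vertex stabilizer in $\Aut\Gamma_0$ consists of automorphisms of a cyclic group.
So it is abelian, and it acts transitively on the connection set. An element of it
that fixes one member of this generating set thus fixes all of them, and is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Let $j\in\Z/n$ be nonzero, and suppose that $T^jy$ has degree at most $\delta$ over
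$k$ for infinitely many $y\in k$. We show that the order of $j$ is at most a
constant $C_0(\delta)$. As $\Z/n$ has at most $C_0(\delta)^2$ elements of such
orders, this proves the theorem.

\emph{Bounding the factor.} Let $\varphi\in\R[\x,\y]$ be the absolutely irreducible
polynomial with $\varphi(\y_j,\y)=0$, scaled so that one coefficient is $1$. It has
infinitely many algebraic zeros, so its coefficients generate a number field
$K\subset\R$ over $k$. Distinct conjugates of $\varphi$ over $k$ have finitely many
common zeros. Hence $K\subset k(T^jy)$ for all but finitely many of our $y$, and
$[K:\Q]\le\delta^2$. Let $\y_i$, $i\in J$, be the roots of $\varphi(\x,\y)$, and
put $r=|J|$. By Proposition~\ref{prop:hilbert}, all roots of $\varphi(\x,y)$ have
degree at least $r/2$ over $K$, for all but finitely many $y\in K$. Thus
$r\le2\delta$.

\emph{The circulant.} Let $Z=\langle J\rangle$, and let $\Gamma$ be the Cayley
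digraph of $Z$ with connection set $J$. The roots of $\varphi(\x,\y_i)$ are the
$\y_{i'}$ for which $(i,i')$ is an arc. Every vertex can be reached from $0$, so
the set $\{\y_i:i\in Z\}$ is stable under conjugation over $K(\y)$. Its sum $v$
therefore lies in $K(\y)$. By Lemma~\ref{lem:sums}, the field $K(\y_i:i\in Z)$ is
Galois over $K(v)$. Its Galois group $A$ acts on $\Gamma$ and contains the
translations $\tau^i$, $i\in Z$. The stabilizer $A_0$ of $0$ has fixed field
$K(\y)$ and is transitive on $J$. So $\Gamma$ is connected and arc-transitive.

Take $N$ from Lemma~\ref{lem:blocks}, and put $u_i=\sum_{l\in N}\y_{i+l}$ for
$i\in Z$. The group $A$ permutes the $u_i$ as it permutes the cosets of $N$. In
particular $u_0\in K(\y)$, and $u_0$ has degree $|N|$ by Lemma~\ref{lem:sums}.
Comparing degrees shows that $K(u_0)$ is the fixed field of the stabilizer of $N$
in $A$. Hence
\[
L\ =\ K(u_0,u_j)
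\]
is the fixed field of the subgroup that fixes the cosets $N$ and $j+N$. By
Lemma~\ref{lem:blocks}, $L$ contains every $u_i$ and has degree at most $r$ over
$K(u_0)$. It has the same degree over the conjugate field $K(u_j)$.

\emph{Bounding the order.} It follows that $L$ is the function field of a curve
$Y$ of genus $g\le(r-1)^2$ over a number field $K'\subset\R$ with $[K':K]\le r$.
The map $\tau^j$ preserves $L$ and fixes constants. It defines an automorphism of
$Y$ over $K'$, whose order $e$ is the order of $j$ modulo $N$.

If $g\ge2$, then $e\le84(g-1)$ by Hurwitz's bound. If $g=0$, then the trace
$1+\zeta+\zeta^{-1}$ of the automorphism on vector fields lies in $K'$, where
$\zeta$ is a primitive $e$th root of unity. This bounds $e$ in terms of $[K':\Q]$.
If $g=1$, then the automorphism acts on differentials by $\pm1$, since $K'$ is
real. So either $e=2$, or it is a translation by a $K'$-point of order $e$ on the
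Jacobian. By Merel's theorem \cite{mer}, the order of such a point is bounded in
terms of $[K':\Q]$ alone.

In every case $e$ is bounded in terms of $\delta$, because
$[K':\Q]\le2\delta^3$. The order of $j$ is at most $r^2e$.
\end{proof}

Theorem~\ref{thm:degree} keeps one node in a fixed field. Once that field may vary,
the divisibility condition on $d+1$ disappears, already for quadratic fields.

\begin{ex}[Quadratic Nodes, any $d$]\label{ex:quadratic}
Let $d\mu=dt/(\pi(t^2+1)^d(t^2+4))$, and write $(\t+i)^d(\t+2i)=p+iq$ with
$p,q\in\Q[\t]$. By Lemma~\ref{lem:measure}, the Gaussian rules for $\mu$ are the
fibres on $\RP$ of the Blaschke product $\beta_1^d\beta_2$, where
$\beta_l=(\t-li)/(\t+li)$. For an angle $a$ with $\tan a\in\Q$, the matrices
\[
U=\begin{pmatrix}\cos a&\sin a\\-\sin a&\cos a\end{pmatrix},\qquad
V=\begin{pmatrix}\cos da&2\sin da\\-\frac12\sin da&\cos da\end{pmatrix}
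\]
define elements of $\PGL_2(\Q)$ with $\beta_1\circ U=e^{2ia}\beta_1$ and
$\beta_2\circ V=e^{2ida}\beta_2$. The trace of $VU$ is
$2\cos a\cos da-\frac52\sin a\sin da$, which is less than $-2$ for $a$ near
$\pi/n$. For such $a$, the map $VU$ has a fixed point $y\in\RP$ of degree at most
two. The point $x=Uy$ differs from $y$, is defined over the same field, and
satisfies
\[
\beta_1(x)^d\beta_2(x)\ =\ e^{2ida}\beta_1(y)^d\beta_2(x)\ =\ \beta_1(y)^d\beta_2(y).
\]
The pair $(x,y)$ determines $e^{2ia}$. So for every $d$, infinitely many Gaussian
rules for $\mu$ have two nodes in a common field of degree at most two.
\hfill$\diamond$
\end{ex}

When $d+1$ is a large prime, the two nodes in Example~\ref{ex:quadratic} differ by
a shift of large order. So our proof of Theorem~\ref{thm:degree} does not extend to
varying fields, and we leave the following question open.

\begin{problem}
Given $\delta$, is there a constant $C$ such that, for every $d$ and every measure
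that is non-degenerate in degree $d$, only finitely many Gaussian rules have more
than $C$ nodes of degree at most $\delta$ over $\Q$?
\end{problem}

\end{document}
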